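\documentclass[runningheads]{llncs}
\usepackage{times}
\usepackage{amsmath}
\usepackage{amssymb}

\newcommand{\DL}{\mathit{DL}}
\newcommand{\pl}{\partial_{||}}
\newcommand{\non}{{\thicksim}}
\newcommand{\mi}[1]{\mathit{#1}}
\newcommand{\naf}{\mathit{not}\;}
\newcommand{\con}{\mathrm{con}}
\newcommand{\id}{\mathrm{id}}
\newcommand{\Ok}{\mathrm{Ok}}
\newcommand{\RB}{\mathcal{R}}
\newcommand{\PP}{\mathcal{P}}
\newcommand{\bad}{\mathit{bad}}
\newcommand{\ok}{\mathit{ok}}

\begin{document}

\title{The Limits of Restructuring Defeasible Theories for Scalability}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
The defeasible logic $\DL(\pl)$ was designed for large fact bases.
Maher has proposed using it to compute or approximate the conclusions of $\DL(\partial)$,
after restructuring the rules if necessary.
We determine how deep a cascade of conflicts this approach can always handle,
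for function-free hierarchical rules,
when one restructuring must serve all fact bases and there is no built-in order on constants.
Cascades of two conflicts can be restructured exactly, in at most quadratic size.
With three conflicts, there is a fixed rule base that infers a goal from infinitely many fact bases, up to renaming,
while every sound approximation in $\DL(\pl)$ infers it from only finitely many.
Also with three conflicts, the existence of an exact restructuring is $\Sigma^0_2$-complete,
and the size of the smallest one has no computable bound.
If $\DL(\pl)$ is run $p$ times in sequence, the same change occurs between $2p$ and $2p+1$ conflicts.

\keywords{defeasible logics \and approximation \and lower bounds \and stratified Datalog}
\end{abstract}

\section{Introduction}

In large-scale defeasible reasoning, a small set of rules is applied to a great many facts.
The conventional logic $\DL(\partial)$ \cite{TOCL01} is hard to implement at this scale,
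because it relies on proofs that literals are unprovable.
The logic $\DL(\pl)$ avoids such proofs, and has been run on a billion facts \cite{sdl},
but it draws different conclusions.

Maher \cite{approx} proposed keeping $\DL(\partial)$ as the intended logic and using $\DL(\pl)$ to do the work.
His results show that, on hierarchical theories, every conclusion of $\DL(\pl)$ is valid in $\DL(\partial)$,
and that the logics agree if no conflict depends on another.
For cascades of dependent conflicts he suggested restructuring the theory.
He remarked that the number of rules might explode,
but that the approach could still be viable with few rules and many facts.
He left open the development of such transformations, and of analyses to detect when approximation is possible.

In this paper we find the limit of that approach.
We allow the restructured rules to be arbitrary:
they may use recursion, priorities, constants and new predicates of any arity,
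and they need not resemble the original rules.
We require only that they are function-free and range-restricted, use no built-in predicates,
and are chosen before the facts are known.
The \emph{cascade depth} of a hierarchical rule base is the greatest number of conflicts on a chain of dependencies.
Maher's agreement theorem covers depth one. We prove the following.
\begin{itemize}
\item
At depth two an exact restructuring always exists, and has at most quadratic size (Theorem~\ref{thm:upper}).
\item
At depth three the explosion of rules exceeds every computable function,
even among rule bases that have an exact restructuring.
Whether one exists is $\Sigma^0_2$-complete (Theorem~\ref{thm:explode}).
\item
At depth three approximation can also be useless.
One fixed rule base infers a goal from arbitrarily large fact bases,
but a sound, constant-free approximation with $k$ variables per rule
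infers it from no fact base with $3k$ or more constants.
This is tight up to the factor $3$.
Over-approximation fails in a similar way (Theorem~\ref{thm:immune}).
\item
At depth four there is no computable bound on the size that a sound approximation needs
in order to infer the goal even once (Theorem~\ref{thm:once}).
\end{itemize}
We prove these results for any number $p$ of successive runs of $\DL(\pl)$,
where the depths two, three and four become $2p$, $2p+1$ and $2p+2$, and $3k$ becomes a polynomial in $k$.
Thus decomposing a theory into separately executed parts moves the threshold, but does not remove it.

The closest results on defeasible logics are in \cite{sdl,sdl2}.
Any single $\DL(\partial)$ theory, with its facts fixed, can be simulated in $\DL(\pl)$ \cite{sdl},
and $\DL(\pl)$ can be compiled to Datalog with negation \cite{sdl2}.
In database theory, the work of Dahlhaus \cite{Dahlhaus} and Kolaitis \cite{Kolaitis}
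shows that the strata of stratified Datalog form a strict hierarchy (see also \cite{GM96}).
Such separations say that some query has no exact equivalent with fewer strata.
They do not say how much of it can be approximated, or how large an equivalent must be when there is one.
Gurevich \cite{Gurevich} proved that there is no computable bound
on rewriting first-order sentences as universal sentences over finite structures,
and Chen and Flum \cite{ChenFlum} extended this to graphs.
There the target language has no recursion.
Our lower bounds allow recursion, and apply between adjacent levels of the hierarchy of strata (Corollary~\ref{cor:datalog}).
As far as we know, they are new in that setting too.

Section~\ref{sec:logics} defines the logics and what we mean by restructuring.
Section~\ref{sec:indist} develops a way to build fact bases that $\DL(\pl)$ cannot tell apart.
Section~\ref{sec:exact} treats exact restructuring, and Section~\ref{sec:approx} treats approximation.
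We end with some open questions.

\section{Defeasible Logics} \label{sec:logics}

We recall only what the proofs need. More background can be found in \cite{TOCL10,sdl}.

\subsection{Rule Bases and Fact Bases}

Atoms are built from predicates, variables and constants.
There are no function symbols or built-in predicates.
A literal $q$ is an atom or its negation, and $\non q$ is its complement.
A rule has a label, a finite set of literals as its body, and a literal as its head.
It is strict ($\rightarrow$), defeasible ($\Rightarrow$), or a defeater ($\leadsto$).
As in \cite{sdl}, rules are range-restricted: every variable of the head occurs in the body.

A \emph{rule base} $\RB$ is a finite set of rules with an acyclic superiority relation $>$ on their labels.
For a finite set $F$ of ground literals, $\RB + F$ is the defeasible theory with facts $F$
whose rules are the ground instances of those of $\RB$ over the constants of $\RB$ and $F$.
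Instances inherit their priorities from their labels.

A \emph{signature} $\tau$ is a finite, non-empty set of \emph{input} predicates, all of positive arity.
A \emph{fact base} over $\tau$ is a finite set $F$ of ground atoms with predicates in $\tau$.
We write $\con(F)$ for the set of constants in $F$.
A \emph{copy} of $F$ is obtained by renaming these constants injectively.
The size $|\RB|$ is the number of symbols needed to write $\RB$ and its signature.

The dependency graph of $\RB$ has an edge from the head predicate of each rule to each of its body predicates.
We call $\RB$ \emph{hierarchical} if this graph is acyclic and no input predicate occurs in a head.
A predicate is \emph{conflicted} if it occurs negated in one head and unnegated in another.
The \emph{cascade depth} of a hierarchical rule base is the greatest number of conflicted predicates on a path in its dependency graph.

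\subsection{Defeasible Inference}

In $\DL(\pl)$ \cite{sdl}, three sets of literals are computed in turn.
$P_\Delta$ is the closure of the facts under the strict rules.
$P_\lambda$ is the least superset of $P_\Delta$ that contains $q$ whenever $\non q \notin P_\Delta$
and some strict or defeasible rule for $q$ has its body in $P_\lambda$.
Finally, $P_{\pl}$ is the least superset of $P_\Delta$ that contains $q$ whenever
\begin{itemize}
\item[(a)] some strict or defeasible rule for $q$ has its body in $P_{\pl}$,
\item[(b)] $\non q \notin P_\Delta$, and
\item[(c)] for each rule $s$ for $\non q$ with its body in $P_\lambda$,
some strict or defeasible rule $t$ for $q$ with $t > s$ has its body in $P_{\pl}$.
\end{itemize}

We apply $\DL(\partial)$ only to hierarchical rule bases.
For these, $-\Delta q$ and $-\partial q$ are provable exactly when $+\Delta q$ and $+\partial q$, respectively, are not,
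by decisiveness \cite{TPLP06} and coherence \cite{TOCL10}.
So the set $P_\partial = \{ q \mid \RB + F \vdash +\partial q \}$ has a simple description:
$q \in P_\partial$ iff $q \in P_\Delta$, or (a)--(c) hold with $P_\partial$ in place of both $P_{\pl}$ and $P_\lambda$.

A \emph{$p$-pass pipeline}, for $p \geq 1$, is a sequence $\PP = (\PP_1, \ldots, \PP_p)$ of arbitrary rule bases.
On a fact base $F = F_0$ it computes $F_1, \ldots, F_p$, where $F_j$ is the set $P_{\pl}$ of the theory $\PP_j + F_{j-1}$.
Its output is $\PP(F) = F_p$.
The \emph{width} of $\PP$ is the least $k \geq 1$ such that, for each of its rules,
the number of variables in the rule plus the number of constants in all of $\PP$ is at most $k$.
A lower bound on width is therefore also a lower bound on size.

A \emph{goal} is a predicate $g$ of arity $0$.
We say $\PP$ is an \emph{under-approximation} of $(\RB, g)$ if, for every fact base $F$,
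\[
g \in \PP(F) \quad\mbox{implies}\quad \RB + F \vdash +\partial g .
\]
It is an \emph{over-approximation} if the converse always holds, and an \emph{exact restructuring} if it is both.

\begin{example} \label{ex:clients}
The following rule base has no priorities and cascade depth three.
\[
\begin{array}{rrcl}
r_1: & \mi{client}(X), \mi{account}(Y) & \Rightarrow & \phantom{\neg} \mi{open}(X,Y) \\
r_2: & \mi{barred}(X,Y) & \Rightarrow & \neg \mi{open}(X,Y) \\
r_3: & \mi{client}(X) & \Rightarrow & \phantom{\neg} \mi{stranded}(X) \\
r_4: & \mi{open}(X,Y) & \Rightarrow & \neg \mi{stranded}(X) \\
r_5: & & \Rightarrow & \phantom{\neg} \ok \\
r_6: & \mi{stranded}(X) & \Rightarrow & \neg \ok
\end{array}
\]
$\DL(\partial)$ infers $\ok$ iff each client has an account from which it is not barred.
From the same rules, $\DL(\pl)$ infers $\ok$ only when there are no clients,
because $P_\lambda$ contains $\mi{stranded}(c)$ for every client $c$.
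Other rules can do better.
For instance, it is sound to infer $\ok$ when there is an account from which nobody is barred.
\end{example}

\subsection{Programs and Tests}

It is convenient to describe rule bases using negation-as-failure.
A \emph{program} is a finite, non-recursive set of Datalog clauses with negation,
in which no input predicate occurs in a head and every variable of a clause occurs in a positive body atom.
Given a fact base, each ground atom is true or false in the usual way.
The \emph{level} of a predicate is the greatest number of negative edges on a dependency path starting from it.
The \emph{depth} of a program is the greatest level of its predicates.

We assume that every program defines, at level $0$,
a predicate $\mi{dom}$ that holds of the constants of the fact base and the program,
and contains the clause $\mi{eq}(X,X) \leftarrow \mi{dom}(X)$.
We write $X \neq Y$ for $\naf \mi{eq}(X,Y)$.

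Negation-as-failure can be expressed by a default with an exception (cf.\ \cite{AMB00}).
Given a program $\Pi$, form the rule base $T(\Pi)$ as follows.
Turn each clause into a strict rule, replacing $\naf c(\bar t)$ by $c'(\bar t)$, where $c'$ is a new predicate.
For each such $c'$ add
\[
d_c:\ \mi{dom}(X_1), \ldots, \mi{dom}(X_n) \Rightarrow c'(\bar X)
\qquad\qquad
e_c:\ c(\bar X) \rightarrow \neg c'(\bar X)
\]
with $e_c > d_c$.

\begin{lemma} \label{lemma:programs}
Let $\Pi$ be a program of depth at most $d$.
\begin{enumerate}
\item
$T(\Pi)$ is hierarchical, with cascade depth at most $d$.
On every fact base, an atom over the predicates of $\Pi$ is in $P_\partial$ iff it is true in $\Pi$.
\item
If $d \leq 2p$ then a $p$-pass pipeline, of size linear in that of $\Pi$,
outputs such an atom iff it is true in $\Pi$.
For $p = 1$ this pipeline is $T(\Pi)$.
\end{enumerate}
\end{lemma}
\begin{proof}
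The conflicted predicates of $T(\Pi)$ are the $c'$.
They subdivide the negative edges of $\Pi$, and otherwise depend only on $\mi{dom}$.
This gives the bound on cascade depth.

No atom $c'(\bar a)$ is in $P_\Delta$, and $P_\Delta$ is correct on the predicates of level $0$.
The predicates of $\Pi$ are never opposed.
So an atom over them is in $P_\lambda$, $P_{\pl}$ or $P_\partial$
iff it is a fact or the head of a rule whose body is in the same set.
For a tuple $\bar a$ from $\mi{dom}$, since $P_\Delta \subseteq P_\lambda$ and $P_\Delta \subseteq P_\partial$, we have
\[
\begin{array}{lcl}
c'(\bar a) \in P_\lambda & \mbox{ iff } & c(\bar a) \notin P_\Delta, \\
c'(\bar a) \in P_{\pl} & \mbox{ iff } & c(\bar a) \notin P_\lambda, \\
c'(\bar a) \in P_\partial & \mbox{ iff } & c(\bar a) \notin P_\partial .
\end{array}
\]
By induction along the dependency graph,
$P_\lambda$ is correct up to level $1$, $P_{\pl}$ is correct up to level $2$, and $P_\partial$ is correct at all levels.
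This proves part 1, and part 2 for $p=1$.

For larger $p$, the first pass translates the clauses with heads of level at most $2$.
Pass $j > 1$ translates those with heads of level $2j-1$ or $2j$, using fresh predicates $c'$.
The true atoms of lower levels reach this pass as facts, and so play the part of level $0$.
The argument above then applies to each pass in turn.
\qed
\end{proof}

All our lower bounds concern rule bases $T(\Pi)$,
so they apply equally to the logics $\DL(\partial^*)$, $\DL(\delta)$ and $\DL(\delta^*)$ of \cite{TOCL10}.
Indeed, hierarchical theories are decisive in these logics too \cite{approx},
and team defeat is irrelevant because no rule for an atom is superior to any rule.
In the ambiguity propagating logics, $c'(\bar a)$ is provable iff $c(\bar a)$ is not supported and,
because $e_c > d_c$, it is supported iff $c(\bar a)$ is not provable.
The induction for part 1 then goes through for provability and support together.

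A \emph{test} is a constant-free program with a predicate $\bad$, of arity $0$, that occurs in no body.
It \emph{rejects} a fact base if $\bad$ is true, and \emph{accepts} it otherwise.
It treats all copies of a fact base alike.
For a test $\Pi$ we define
\[
\Ok(\Pi) = T(\Pi \cup \{ \ok \leftarrow \naf \bad \}) .
\]
If $\Pi$ has depth at most $d$ then $\Ok(\Pi)$ has cascade depth at most $d+1$.
It infers $+\partial\, \ok$ from exactly the fact bases that $\Pi$ accepts.

\section{Indistinguishability} \label{sec:indist}

We compare fact bases using the existential pebble game of Kolaitis and Vardi \cite{KV95},
with a bounded number of changes of direction, as is usual for stratified programs (cf.\ \cite{GM96}).

A \emph{map} from a fact base $A$ to a fact base $B$ is an injective partial function from $\con(A)$ to $\con(B)$
that sends each fact of $A$ on which it is defined to a fact of $B$.
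A \emph{$k$-strategy} from $A$ (its source) to $B$ (its target) is a non-empty set $H$ of maps, each defined on at most $k$ constants,
that is closed under restriction and has the following extension property:
if $h \in H$, and $Z \subseteq \con(A)$ contains the domain of $h$ and has at most $k$ elements,
then $h$ extends to a member of $H$ with domain $Z$.

We write $A \sqsubseteq^k_d B$ if $A \subseteq B$ and there are $k$-strategies $H_d, \ldots, H_1$,
where $H_d$ goes from $A$ to $B$ and the directions alternate, such that
\begin{itemize}
\item[(S1)] $H_d$ contains the identity on each set of at most $k$ constants of $A$, and
\item[(S2)] if $i > 1$ and $h \in H_i$ then $h^{-1} \in H_{i-1}$.
\end{itemize}
This relation continues to hold if $k$ is decreased.
The next lemma shows that each pass uses up two changes of direction.

\begin{lemma} \label{lemma:preserve}
Let $\PP$ be a $p$-pass pipeline of width at most $k$, and let $g$ be a goal.
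Suppose that $A \sqsubseteq^k_d B$, and that no constant of $\PP$ is in $\con(B) \setminus \con(A)$.
If $d \geq 2p+1$ then $g \in \PP(A)$ implies $g \in \PP(B)$.
If $d \geq 2p+2$ then the converse also holds.
\end{lemma}
\begin{proof}
Let $K$ be the set of constants of $\PP$.
Let $G_i$ consist of the functions $h \cup \id_K$, where $h \in H_i$ extends the identity on $K \cap \con(A)$.
These functions are injective, and they satisfy (S2).
By (S1) and (S2), every $G_i$ contains $\id_K$.

Let $r$ be an instance of a rule of $\PP$ that arises in the computation on the source of $H_i$,
and let $f \in G_i$ be defined on its head $q$.
Restrict $f$ to $K$ and the constants of $q$, and then extend it to all constants of $r$.
The bound on width permits this.
We obtain $f' \in G_i$ such that $f'(r)$ is an instance of the same rule, with head $f(q)$.
We call this \emph{transporting} $r$ along $f$.

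Each set of literals computed by $\PP$ has one version for $A$ and one for $B$.
Call the set \emph{$i$-preserved} if, for $i \leq j \leq d$, every $f \in G_j$
sends each literal of the source version on which it is defined to a literal of the target version.
By (S2), when $j \geq i+1$ such an $f$ also sends non-members to non-members.
The initial facts are $1$-preserved.

Consider a pass whose facts are $i$-preserved.
We make three claims.
Each is proved by induction on the stage at which a literal $q$ enters the source version of the set,
simultaneously for all $f \in G_j$ defined on $q$.

First, $P_\Delta$ is $i$-preserved.
If $q$ is a fact then so is $f(q)$.
Otherwise, transport the strict rule that derived $q$, and apply the induction hypothesis to its body.

Second, $P_\lambda$ is $(i+1)$-preserved.
If $q \in P_\Delta$, use the first claim.
Otherwise, transport the rule that derived $q$ as before.
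Since $j \geq i+1$, from $\non q \notin P_\Delta$ in the source we get $\non f(q) \notin P_\Delta$ in the target.

Third, $P_{\pl}$ is $(i+2)$-preserved.
The case $q \in P_\Delta$, and conditions (a) and (b), are handled in the same way.
For (c), let $s$ be a rule instance for $\non f(q)$ in the target, with its body in $P_\lambda$.
Transport $s$ along $f^{-1} \in G_{j-1}$.
As $j - 1 \geq i+1$, the second claim shows that the result has its body in $P_\lambda$ in the source.
Its head is $\non q$, and its label is that of $s$.
So the derivation of $q$ used a strict or defeasible instance $t$ for $q$, with a superior label,
whose body entered $P_{\pl}$ at an earlier stage.
Transporting $t$ along $f$ gives the instance that (c) requires in the target.

Hence the output of $\PP$ is $(2p+1)$-preserved.
Apply this to $\id_K \in G_d$ and, for the converse, to $\id_K \in G_{d-1}$.
\qed
\end{proof}

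We next encode fact bases so that decoding costs exactly one more conflict,
while the encoded fact bases withstand one more change of direction.
The idea of hiding a relation behind a quantifier, by giving each tuple its own witness, is due to Marker \cite{Marker}.
We use a finite, complemented form of it.
It matters here that a test of small depth can recognize the encoded fact bases.

Given $F$ over $\tau$, take a new constant $[\alpha]$ for each $\alpha \in F$.
The \emph{lift} $\hat F$ consists of
\[
\begin{array}{ll}
\mi{old}(a) & \mbox{for } a \in \con(F), \\
\mi{new}([\alpha]) & \mbox{for } \alpha \in F, \\
\hat e(\bar a, [\alpha]) \quad & \mbox{for } e \in \tau, \mbox{ tuples } \bar a \mbox{ from } \con(F),
 \mbox{ and } \alpha \in F \mbox{ with } \alpha \neq e(\bar a).
\end{array}
\]
Thus $[\alpha]$ is described only by listing the atoms that it is not.
Lifting raises the greatest arity in the signature by one.

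\begin{lemma} \label{lemma:lift}
Let $\ell$ be the greatest arity in $\tau$, and let $k \geq 1$.
If $A \sqsubseteq^{k\ell}_d B$ and $|\con(A)| \geq k\ell$ then $\hat A \sqsubseteq^k_{d+1} \hat B$.
\end{lemma}
\begin{proof}
Clearly $\hat A \subseteq \hat B$.
The \emph{support} of an old constant $a$ is $\{a\}$, and that of $[\alpha]$ is the set of constants in $\alpha$.
The support of a set of $j$ constants is the union of their supports, and has at most $j\ell$ elements.
Let $H_d, \ldots, H_1$ be the given strategies, and suppose $H_1$ goes from $D$ to $C$, where $\{C, D\} = \{A, B\}$.

Let $\hat H_1$ consist of all maps from $\hat C$ to $\hat D$ defined on at most $k$ constants.
It suffices to extend such a map $h$, defined on fewer than $k$ constants, to one more constant $x$.
The support of the range of $h$ has fewer than $k\ell$ elements.
Choose $b \in \con(D)$ outside it, and a fact $\beta \in D$ that mentions $b$.
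Send $x$ to $b$ if $x$ is old, and to $[\beta]$ if $x$ is new.
The result is injective.
Among the atoms $\hat e(\bar b, y)$ with $\bar b$ old and $y$ new, only those with $y = [e(\bar b)]$ are missing from $\hat D$.
By the choice of $b$, no such atom over the enlarged range involves the image of $x$.
So the result is a map.

For $h \in H_i$, let $\hat h$ extend $h$ by sending $[\alpha]$ to $[h(\alpha)]$,
for each fact $\alpha$ of the source on which $h$ is defined.
Since $h$ is injective, so is $\hat h$, and $\alpha \neq e(\bar a)$ iff $h(\alpha) \neq e(h(\bar a))$.
Hence both $\hat h$ and its inverse are maps.
Let $\hat H_{i+1}$ consist of the restrictions of these $\hat h$ to at most $k$ constants.
To extend such a restriction from $Z_0$ to $Z$, restrict $h$ to the support of $Z_0$,
and then extend it within $H_i$ to the support of $Z$, which has at most $k\ell$ elements.
So $\hat H_{i+1}$ is a $k$-strategy.

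Identities lift to identities, which gives (S1).
The inverse of a member of $\hat H_2$ is a map, and so is in $\hat H_1$.
For $h \in H_i$ with $i > 1$, the inverse of $\hat h$ is a restriction of $\widehat{h^{-1}}$, and $h^{-1} \in H_{i-1}$.
This gives (S2).
\qed
\end{proof}

\begin{lemma} \label{lemma:lifttest}
From a test $\Pi$ of depth at most $d$, where $d \geq 1$, we can compute a test $\hat\Pi$ of depth at most $d+1$
that accepts only copies of lifts, and accepts $\hat F$ iff $\Pi$ accepts $F$.
\end{lemma}
\begin{proof}
For each $e \in \tau$, of arity $n$, include the decoding clauses
\[
\begin{array}{rcl}
\mi{is}_e(\bar X, Y) & \leftarrow & \mi{old}(X_1), \ldots, \mi{old}(X_n), \mi{new}(Y), \naf \hat e(\bar X, Y) \\
e(\bar X) & \leftarrow & \mi{is}_e(\bar X, Y) \\
\mi{used}(Z) & \leftarrow & \mi{is}_e(\bar X, Y) \qquad \mbox{for each } Z \in \{X_1, \ldots, X_n, Y\}.
\end{array}
\]
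Their heads have level $1$.
Add the clauses of $\Pi$, renaming apart its non-input predicates other than $\bad$.
Finally, for all distinct $e, e_1 \in \tau$ and all argument positions $i$, add
\[
\begin{array}{rcl}
\bad & \leftarrow & \mi{old}(X), \mi{new}(X) \\
\bad & \leftarrow & \mi{dom}(X), \naf \mi{used}(X) \\
\bad & \leftarrow & \hat e(\bar X, Y), \naf \mi{old}(X_i) \\
\bad & \leftarrow & \hat e(\bar X, Y), \naf \mi{new}(Y) \\
\bad & \leftarrow & \mi{is}_e(\bar X, Y), \mi{is}_{e_1}(\bar X', Y) \\
\bad & \leftarrow & \mi{is}_e(\bar X, Y), \mi{is}_e(\bar X', Y), X_i \neq X'_i \\
\bad & \leftarrow & \mi{is}_e(\bar X, Y), \mi{is}_e(\bar X, Y'), Y \neq Y' .
\end{array}
\]
(The clauses that do not mention $e_1$ are added for every $e \in \tau$.)
The depth is at most $\max(2, d+1) = d+1$.

On $\hat F$ none of these last clauses applies, and the decoded atoms $e(\bar a)$ are those of $F$.
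So $\hat\Pi$ accepts $\hat F$ iff $\Pi$ accepts $F$.
Conversely, suppose none of them applies to a fact base $E$, and let $F$ be the set of decoded atoms.
By the first two, the constants of $E$ are partitioned into old and new, the old ones form $\con(F)$,
and each new one names at least one atom.
By the last three, naming is a bijection between the new constants and $F$.
By the remaining two, and the definition of $\mi{is}_e$, the facts for $\hat e$ are those prescribed for $\hat F$.
So $E$ is a copy of $\hat F$.
\qed
\end{proof}

Write $F^{(m)}$ and $\Pi^{(m)}$ for the results of lifting $m$ times.
Let $\ell^{\overline{m}} = \ell(\ell+1)\cdots(\ell+m-1)$, with $\ell^{\overline{0}} = 1$.
The following corollary is the form in which the results of this section are used.

\begin{corollary} \label{cor:blind}
Let $\Pi$ be a test, over a signature with greatest arity $\ell$, that rejects $B$.
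Suppose $A \sqsubseteq^n_d B$ and $|\con(A)| \geq n$.
Let $\PP$ be a $p$-pass pipeline of width $k$, where $k \ell^{\overline{m}} \leq n$, and let $F$ be a copy of $A^{(m)}$.
\begin{enumerate}
\item
If $d + m \geq 2p+1$ and $\PP$ under-approximates $(\Ok(\Pi^{(m)}), \ok)$, then $\ok \notin \PP(F)$.
\item
If $d + m \geq 2p+2$ and $\PP$ over-approximates $(T(\Pi^{(m)}), \bad)$, then $\bad \in \PP(F)$.
\end{enumerate}
\end{corollary}
\begin{proof}
Applying Lemma~\ref{lemma:lift} $m$ times gives $A^{(m)} \sqsubseteq^k_{d+m} B^{(m)}$.
Extend the renaming that takes $A^{(m)}$ to $F$ to all of $B^{(m)}$, using constants that are not in $\PP$.
This gives a copy $F'$ of $B^{(m)}$ with $F \sqsubseteq^k_{d+m} F'$.
By Lemma~\ref{lemma:lifttest}, $\Pi^{(m)}$ rejects $F'$.
Hence $\ok \notin \PP(F')$ in the first case, and $\bad \in \PP(F')$ in the second.
Now apply Lemma~\ref{lemma:preserve}.
\qed
\end{proof}

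\section{$\DL(\pl)$ as a Substitute after Restructuring} \label{sec:exact}

We begin with the positive result that fixes the threshold.
The construction specializes the standard translation of defeasible logic to logic programs \cite{TPLP06}.
Below, $q$ ranges over predicates and negated predicates, and $\partial_q$ is a new predicate that reports the conclusions for $q$.

\begin{theorem} \label{thm:upper}
Let $\RB$ be a hierarchical rule base of cascade depth at most $2p$.
We can construct a $p$-pass pipeline $\PP$, with $O(|\RB|)$ rules and size $O(|\RB|^2)$, such that
for all fact bases $F$ and ground literals $q(\bar a)$,
\[
\RB + F \vdash +\partial\, q(\bar a) \quad\mbox{iff}\quad \partial_q(\bar a) \in \PP(F) .
\]
In particular, $(\RB, g)$ has an exact $p$-pass restructuring of this size for every goal $g$.
\end{theorem}
\begin{proof}
We write a program.
For each rule $r$, with head $q(\bar t)$ and body $q_1(\bar t_1), \ldots, q_n(\bar t_n)$, include
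\[
\begin{array}{rcll}
\mi{app}_r(\bar t) & \leftarrow & \partial_{q_1}(\bar t_1), \ldots, \partial_{q_n}(\bar t_n) \\
\Delta_q(\bar t) & \leftarrow & \Delta_{q_1}(\bar t_1), \ldots, \Delta_{q_n}(\bar t_n) \quad & \mbox{if $r$ is strict} \\
\mi{some}_q(\bar X) & \leftarrow & \mi{app}_r(\bar X) & \mbox{if $r$ is not a defeater.}
\end{array}
\]
Include $\Delta_q(\bar X) \leftarrow q(\bar X)$ for each input predicate $q$,
and $\partial_q(\bar X) \leftarrow \Delta_q(\bar X)$ for every $q$.
If the predicate of $q$ is not conflicted, add $\partial_q(\bar X) \leftarrow \mi{some}_q(\bar X)$.
Otherwise, let $s_1, \ldots, s_m$ be the rules for $\non q$, and add
\[
\begin{array}{rcl}
\partial_q(\bar X) & \leftarrow & \mi{some}_q(\bar X), \naf \Delta_{\non q}(\bar X),
   \mi{out}_{s_1}(\bar X), \ldots, \mi{out}_{s_m}(\bar X) \\
\mi{out}_{s_i}(\bar X) & \leftarrow & \mi{some}_q(\bar X), \naf \mi{app}_{s_i}(\bar X) \\
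\mi{out}_{s_i}(\bar X) & \leftarrow & \mi{app}_t(\bar X)
\end{array}
\]
where $t$ ranges over the strict and defeasible rules for $q$ with $t > s_i$.

Whether an instance of $s_i$ is overruled depends only on its label and its head.
So these clauses express (a)--(c) for $P_\partial$.
For an unconflicted predicate, (a) implies (b) and (c), since there is then no rule or fact for the complement.
By induction along the dependency graph, $\partial_q$ holds of exactly the right tuples.

Each $\Delta_q$ has level $0$, and negation is introduced only at conflicted predicates, once on any path.
So the depth of the program is at most the cascade depth of $\RB$.
It has $O(|\RB|)$ atoms, each of size $O(|\RB|)$.
Now apply part 2 of Lemma~\ref{lemma:programs}.
For the last statement, rename $\partial_g$ to $g$.
\qed
\end{proof}

\begin{example}
Rules $r_1$--$r_4$ of Example~\ref{ex:clients} have cascade depth two.
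If there is an account, $\DL(\pl)$ never infers from them that a client is stranded.
Here it is enough to make $r_2$ strict.
Then $P_\lambda$ is correct for $\mi{open}$, and so $P_{\pl}$ is correct for $\mi{stranded}$.
\end{example}

With one more conflict, the size of a restructuring can no longer be bounded.
As in \cite{Gurevich,ChenFlum}, we obtain large numbers from small sentences.
The \emph{spectrum} of a first-order sentence is the set of sizes of its finite, non-empty models.
We use the following special case of a classical result, whose proof is effective.

\begin{theorem}[\cite{JonesSelman,Fagin}] \label{thm:spectra}
Given a Turing machine with a polynomial time bound,
we can compute a relational first-order sentence, with equality,
whose spectrum is the set of $n \geq 1$ such that the machine accepts $1^n$.
\end{theorem}

\begin{lemma} \label{lemma:spectrum}
From a relational sentence $\psi$ we can compute a test $\Gamma_\psi$ of depth $1$, with a unary input predicate $u$,
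such that $u$ holds of every constant in an accepted fact base,
and some fact base with $n$ constants is accepted iff $n$ is in the spectrum of $\psi$.
\end{lemma}
\begin{proof}
We may assume that $\psi$ uses only $\neg$, $\wedge$ and $\exists$, the variables $x_1, \ldots, x_m$,
and relations of positive arity.
The input predicates are $u$, the relations of $\psi$, and an $m$-ary predicate $t_\theta$ for each subformula $\theta$.
At level $0$ define $\mi{nonempty} \leftarrow u(X)$ and, for $\theta = \exists x_i\, \eta$,
\[
w_\theta(\bar X) \leftarrow t_\eta(X_1, \ldots, X_{i-1}, Y, X_{i+1}, \ldots, X_m), u(X_i).
\]
The test requires that $\mi{nonempty}$ holds and that every constant satisfies $u$.
For every tuple $\bar a$ of constants it requires that $t_\psi(\bar a)$ holds, and that $t_\theta(\bar a)$ is equivalent to
\[
\theta(\bar a), \qquad \naf t_\eta(\bar a), \qquad t_\eta(\bar a) \wedge t_\zeta(\bar a), \qquad \mbox{or} \quad w_\theta(\bar a),
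\]
according as $\theta$ is atomic, $\neg\eta$, $\eta \wedge \zeta$, or $\exists x_i\, \eta$.
Equality is read as $\mi{eq}$.
The violation of each requirement is a Boolean combination of atoms of level $0$.
Its disjunctive normal form, guarded by $\mi{dom}$, gives clauses for $\bad$ at level $1$.
The accepted fact bases are the finite models of $\psi$, expanded by $u$ and by the relations that the subformulas define.
\qed
\end{proof}

The difficulty is to use the number $n$ without giving too much away.
The $n$ constants of a model of $\psi$ may well be ordered, and a small recursive rule base can then inspect them one at a time.
So we use them only as colours, and ask whether certain graphs are completely coloured.
Each uncoloured vertex must present an excuse, namely a clique of $n+1$ vertices.
A large rule can look for this clique directly, and so save one conflict.
Small rules will confuse it with a coloured clique of $n$ vertices.

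\begin{proposition} \label{prop:cliques}
From a relational sentence $\psi$ we can compute a test $\Theta_\psi$ of depth $2$ with the following properties.
\begin{enumerate}
\item
If the spectrum of $\psi$ is finite, then some test of depth $1$ accepts the same fact bases as $\Theta_\psi$.
\item
For each $n$ in the spectrum of $\psi$ there are an accepted $A$ and a rejected $B$
with $A \sqsubseteq^n_3 B$ and $|\con(A)| \geq n$.
\end{enumerate}
\end{proposition}
\begin{proof}
Add input predicates $\mi{graph}$, $\mi{in}$, $\mi{edge}$, $\mi{col}$ and $\mi{exc}$ to the signature of $\Gamma_\psi$.
The test $\Theta_\psi$ contains $\Gamma_\psi$, which keeps its own versions of $\mi{dom}$ and $\mi{eq}$
and so examines only the facts over its own signature.
It also contains the clauses
\[
\begin{array}{lrcl}
 & \mi{coloured}(X) & \leftarrow & \mi{col}(X,C) \\
 & \mi{excused}(G,X,C) & \leftarrow & \mi{exc}(X,C,Y), \mi{in}(G,Y), \mi{edge}(X,Y) \\
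(1) & \bad & \leftarrow & \mi{col}(X,C), \naf u(C) \\
(2) & \bad & \leftarrow & \mi{edge}(X,Y), \mi{col}(X,C), \mi{col}(Y,C) \\
(3) & \bad & \leftarrow & \mi{in}(G,X), u(C), \naf \mi{coloured}(X), \\
 & & & \naf \mi{excused}(G,X,C) \\
(4) & \bad & \leftarrow & \mi{exc}(X,C,Y), \mi{exc}(X,C',Y'), C \neq C', \\
 & & & \naf \mi{coloured}(X), \naf \mi{edge}(Y,Y') \\
(5) & \mi{partial}(G) & \leftarrow & \mi{in}(G,X), \naf \mi{coloured}(X) \\
(6) & \bad & \leftarrow & \mi{graph}(G), \naf \mi{partial}(G).
\end{array}
\]
The depth is $2$, and without (6) it is $1$.

1.
Let $N$ be an upper bound on the spectrum.
Replace (6) by the following clauses, for $1 \leq j \leq N$:
\[
\begin{array}{rcl}
\mi{clique}_j(G) & \leftarrow & \mi{in}(G,X_0), \ldots, \mi{in}(G,X_j), \ \bigwedge_{i < i'} \mi{edge}(X_i, X_{i'}) \\[2pt]
\bad & \leftarrow & \mi{graph}(G), u(C_1), \ldots, u(C_j), \ \bigwedge_{i < i'} C_i \neq C_{i'}, \ \naf \mi{clique}_j(G).
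\end{array}
\]
The resulting test has depth $1$.
To compare the two tests, we need only consider a fact base that is not rejected by $\Gamma_\psi$ or by (1)--(4).
In it, $u$ holds of $n$ constants, where $1 \leq n \leq N$.

We claim that $\mi{partial}(\gamma)$ holds iff $\mi{clique}_n(\gamma)$ does.
Suppose $\gamma$ has an uncoloured vertex $x$.
By (3), each of the $n$ colours $c$ gives a vertex $y_c$ of $\gamma$ with $\mi{exc}(x,c,y_c)$ and $\mi{edge}(x,y_c)$.
By (4), $\mi{edge}(y_c, y_{c'})$ holds for $c \neq c'$.
So $\mi{clique}_n(\gamma)$ holds.
Suppose instead that every vertex of $\gamma$ is coloured.
By (1), any sequence of $n+1$ of its vertices has two entries with a common colour.
By (2) there is no edge between them, so $\mi{clique}_n(\gamma)$ fails.

The new clauses for $\bad$ can apply only when $j \leq n$, and then $\mi{clique}_n(\gamma)$ implies $\mi{clique}_j(\gamma)$.
So one of them applies iff some graph fails $\mi{clique}_n$.
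By the claim, this happens iff (6) applies.

2.
Take a fact base accepted by $\Gamma_\psi$, with constants $c_1, \ldots, c_n$.
Introduce graphs $\gamma_0, \ldots, \gamma_n$.
The vertices of $\gamma_i$ are constants $v_{i,j,t}$, where $j$ is a \emph{block} and $t$ is a \emph{position}.
Every graph has blocks $1, \ldots, n$, each with positions $1, \ldots, n$.
Every graph except $\gamma_0$ also has a block $0$, with positions $0, \ldots, n$.
We obtain $B$ by adding the following facts, where $m$ ranges over $1, \ldots, n$:
\begin{itemize}
\item $\mi{graph}(\gamma_i)$, and $\mi{in}(\gamma_i, x)$ for each vertex $x$ of $\gamma_i$;
\item $\mi{edge}(x,y)$ for distinct $x, y$ in the same block of the same graph;
\item $\mi{col}(v_{i,j,t}, c_t)$ for $j \geq 1$;
\item $\mi{exc}(v_{i,j,t}, c_m, v_{i,j,t'})$ for $j \geq 1$ and all positions $t, t'$;
\item $\mi{exc}(v_{i,0,t}, c_m, v_{i,0,t'})$ for $i \geq 1$ and $t' \equiv t + m \pmod{n+1}$.
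\end{itemize}
We obtain $A$ from $B$ by deleting the facts that mention $\gamma_0$ or its vertices.
The uncoloured vertices are those in a block $0$, and the last item gives them valid excuses.
So (1)--(4) apply to neither fact base.
Clause (6) applies only to $\gamma_0$.
Thus $A$ is accepted and $B$ is rejected.

Let $H_3$ consist of the identity maps on at most $n$ constants of $A$.

For an injective partial function $\pi$ from $\{0, \ldots, n\}$ to $\{1, \ldots, n\}$,
let $\phi_\pi$ fix each $c_m$, and send $\gamma_i$ to $\gamma_{\pi(i)}$ and $v_{i,j,t}$ to $v_{\pi(i),j,t}$
whenever $\pi(i)$ is defined.
This is a map from $B$ to $A$.
Let $H_2$ consist of the restrictions of these maps to at most $n$ constants.

Now let $\pi$ be an injective partial function from $\{1, \ldots, n\}$ to $\{0, \ldots, n\}$,
and let $\rho$ and $\mu$ be injective partial functions from $\{0, \ldots, n\}$ to $\{1, \ldots, n\}$.
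Define $\phi_{\pi,\rho,\mu}$ in the same way as $\phi_\pi$, except that if $\pi(i) = 0$ then
\[
v_{i,j,t} \mapsto v_{0,\rho(j),t} \quad (j \geq 1),
\qquad\qquad
v_{i,0,t} \mapsto v_{0,\rho(0),\mu(t)},
\]
wherever the right-hand sides are defined.
This function is injective, sends blocks into blocks, and keeps the positions of coloured vertices.
In the exceptional case it sends block $0$ into a coloured block.
That loses no facts, because block $0$ has no $\mi{col}$ facts and a coloured block has all possible $\mi{exc}$ facts.
So $\phi_{\pi,\rho,\mu}$ is a map from $A$ to $B$.
Let $H_1$ consist of the restrictions of these maps to at most $n$ constants.

To extend a member of $H_2$ or $H_1$ from $Z_0$ to $Z$, first cut $\pi$, $\rho$ and $\mu$ down to the arguments that $Z_0$ uses.
Then extend $\pi$, and afterwards $\rho$ and $\mu$, to the arguments that $Z$ needs.
Each function needs at most $|Z| \leq n$ arguments and has at least $n$ values available, so it can be kept injective.
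Thus $H_2$ and $H_1$ are $n$-strategies.

Finally, let $\iota$ be the identity on $\{1, \ldots, n\}$.
The inverse of a member of $H_3$ is a restriction of $\phi_\iota$,
and the inverse of $\phi_\pi$ is a restriction of $\phi_{\pi^{-1}, \iota, \emptyset}$.
So (S1) and (S2) hold.
\qed
\end{proof}

\begin{theorem} \label{thm:explode}
Fix $p \geq 1$, and consider pairs $(\RB, g)$ where $\RB$ is a hierarchical rule base of cascade depth at most $2p+1$ and $g$ is a goal.
\begin{enumerate}
\item
For every computable function $f$, some such pair has an exact $p$-pass restructuring,
but has none of width at most $f(|\RB|)$.
\item
Deciding whether such a pair has an exact $p$-pass restructuring is $\Sigma^0_2$-complete.
\end{enumerate}
\end{theorem}
\begin{proof}
Let $m = 2p-2$.
Given $\psi$, let $\RB_\psi = \Ok(\Theta_\psi^{(m)})$.
By Lemma~\ref{lemma:lifttest}, its cascade depth is at most $2p+1$.
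Let $L_\psi = \ell^{\overline{m}}$, where $\ell$ is the greatest arity in the signature of $\Theta_\psi$.
Both $\RB_\psi$ and $L_\psi$ are computable from $\psi$.

Suppose $\PP$ is an exact $p$-pass restructuring of $(\RB_\psi, \ok)$, of width $k$.
For $n$ in the spectrum of $\psi$, take $A$ and $B$ from part 2 of Proposition~\ref{prop:cliques}.
Then $\ok \in \PP(A^{(m)})$.
As $3 + m = 2p+1$, part 1 of Corollary~\ref{cor:blind} gives
\begin{equation} \label{eq:width}
k L_\psi > n \qquad \mbox{for every $n$ in the spectrum of $\psi$.} \tag{$*$}
\end{equation}
In particular, the spectrum is finite.

Conversely, suppose the spectrum is finite.
Take the test of depth $1$ from part 1 of Proposition~\ref{prop:cliques}, and lift it $m$ times.
By Lemma~\ref{lemma:lifttest}, the result accepts the same fact bases as $\Theta_\psi^{(m)}$, and has depth at most $2p-1$.
Adding $\ok \leftarrow \naf \bad$ gives a program of depth at most $2p$,
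and Lemma~\ref{lemma:programs} turns this into a $p$-pass pipeline.
Thus $(\RB_\psi, \ok)$ has an exact $p$-pass restructuring iff the spectrum of $\psi$ is finite.

1.
By Theorem~\ref{thm:spectra}, from a Turing machine $M$ we can compute a sentence $\psi$
whose spectrum is $\{n\}$ if $M$ halts on empty input after exactly $n \geq 1$ steps, and is empty otherwise.
The number $L_\psi f(|\RB_\psi|)$ is computable from $M$.
Since the halting problem is undecidable, some $M$ halts after more than this number of steps.
For this $M$ an exact restructuring exists and, by \eqref{eq:width}, every one has width greater than $f(|\RB_\psi|)$.

2.
The problem asks whether some pipeline is correct on all fact bases.
Correctness on one fact base is decidable, so the problem is in $\Sigma^0_2$.
Finiteness of a computably enumerable set is $\Sigma^0_2$-complete \cite{Soare}.
Given a machine that enumerates such a set without repetition,
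Theorem~\ref{thm:spectra} provides a sentence $\psi$ whose spectrum is the set of steps at which the machine emits an element.
The enumerated set is finite iff $(\RB_\psi, \ok)$ has an exact $p$-pass restructuring.
\qed
\end{proof}

In particular, at cascade depth three no analysis, even one that is allowed not to terminate,
can confirm exactly those cases in which $\DL(\pl)$ can be substituted after restructuring.

\section{$\DL(\pl)$ as an Approximation} \label{sec:approx}

When there is no exact restructuring, one may hope for a preprocessor that settles many cases
and leaves the rest to $\DL(\partial)$, as in \cite{approx}.
Finitely many cases can always be settled, by listing them.

\begin{lemma} \label{lemma:table}
For any finite set of fact bases, there is a one-pass pipeline that infers a goal $g$ from exactly their copies.
For a single fact base with $N$ constants, over a signature with greatest arity $\ell$,
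width $\max(N, \ell) + 1$ suffices.
\end{lemma}
\begin{proof}
Let $F$ have constants $a_1, \ldots, a_N$, and write $F[\bar X]$ for the result of replacing each $a_i$ by $X_i$.
Take the program
\[
\begin{array}{rcl}
\mi{match}(\bar X) & \leftarrow & F[\bar X], \ \bigwedge_{i < j} X_i \neq X_j \\
\mi{more}(\bar X) & \leftarrow & \mi{match}(\bar X), \mi{dom}(Y), Y \neq X_1, \ldots, Y \neq X_N \\
\mi{more}(\bar X) & \leftarrow & \mi{match}(\bar X), \alpha[\bar X] \\
g & \leftarrow & \mi{match}(\bar X), \naf \mi{more}(\bar X)
\end{array}
\]
where $\alpha$ ranges over the input atoms over $\con(F)$ that are not in $F$.
It has depth at most $2$, and $g$ is true on exactly the copies of $F$.
For several fact bases, take the union of such programs, with separate predicates $\mi{match}$ and $\mi{more}$.
Now apply Lemma~\ref{lemma:programs}.
\qed
\end{proof}

Immediately above the threshold of Theorem~\ref{thm:upper}, there are rule bases for which nothing better is possible.

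\begin{theorem} \label{thm:immune}
For each $p \geq 1$ there are hierarchical rule bases $\mathcal{U}_p$ and $\mathcal{O}_p$, of cascade depth at most $2p+1$,
and a polynomial $Q_p$, with the following properties.
\begin{enumerate}
\item
$\mathcal{U}_p + F \vdash +\partial\, \ok$ for fact bases $F$ with arbitrarily many constants.
But a $p$-pass under-approximation of $(\mathcal{U}_p, \ok)$ of width $k$
infers $\ok$ from no fact base with $Q_p(k)$ or more constants.
For $p = 1$ this bound can be taken to be $3k$.
\item
$\mathcal{O}_p + F \vdash -\partial\, \bad$ for fact bases $F$ with arbitrarily many constants.
But a $p$-pass over-approximation of $(\mathcal{O}_p, \bad)$ of width $k$
infers $\bad$ from every fact base with $Q_p(k)$ or more constants.
\end{enumerate}
\end{theorem}
\begin{proof}
Let $\Pi$ be the following test of depth $1$, over two unary predicates:
\[
\bad \leftarrow u(X), \naf w(X)
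\qquad\qquad
\bad \leftarrow w(X), \naf u(X).
\]
It accepts exactly the copies of the fact bases $A_n = \{ u(a_i), w(a_i) \mid 1 \leq i \leq n \}$, for $n \geq 0$.
It rejects $B_n = A_n \cup \{ u(b) \}$, where $b$ is a new constant.
Every injective partial function from $\con(B_n)$ to $\con(A_n)$ is a map,
and these maps form an $n$-strategy $H_1$.
Taking the identity maps as $H_2$, we get $A_n \sqsubseteq^n_2 B_n$.

Let $\mathcal{U}_p = \Ok(\Pi^{(2p-1)})$ and $\mathcal{O}_p = T(\Pi^{(2p)})$.
By Lemma~\ref{lemma:lifttest}, both have cascade depth at most $2p+1$,
and $\Pi^{(m)}$ accepts exactly the copies of the fact bases $A_n^{(m)}$.
This gives the first statement in each part.

Suppose an under-approximation of width $k$ infers $\ok$ from $F$.
Then $F$ is accepted by $\Pi^{(2p-1)}$, so it is a copy of some $A_n^{(2p-1)}$.
Part 1 of Corollary~\ref{cor:blind}, with $\ell = 1$ and $d = 2$, shows that $n < k\,(2p-1)!$.

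Suppose an over-approximation of width $k$ does not infer $\bad$ from $F$.
Then $F$ is accepted by $\Pi^{(2p)}$, so it is a copy of some $A_n^{(2p)}$.
Part 2 of Corollary~\ref{cor:blind} shows that $n < k\,(2p)!$.

For fixed $m$, the number of constants in $A_n^{(m)}$ is bounded by a polynomial in $n$, and this provides $Q_p$.
For $m = 1$ the number is exactly $3n$.
\qed
\end{proof}

For one pass the bound in part 1 is tight up to the factor $3$.
If $\mathcal{U}_1$ infers $\ok$ from a non-empty fact base with $N$ constants,
then the least width of an under-approximation that also does so is greater than $N/3$.
By Lemma~\ref{lemma:table}, it is at most $N+1$.
So for $\mathcal{U}_1$ a preprocessor fails to infer the goal
in precisely the situation it was intended for, where the rules are few and the facts are many.

With one further conflict, the phenomena of Theorems~\ref{thm:explode} and~\ref{thm:immune} can be combined.

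\begin{theorem} \label{thm:once}
For every $p \geq 1$ and every computable function $f$,
there is a hierarchical rule base $\RB$ of cascade depth at most $2p+2$ such that
\begin{itemize}
\item $\RB + F \vdash +\partial\, \ok$ for some fact base $F$,
\item $(\RB, \ok)$ has an exact one-pass restructuring, and
\item no $p$-pass under-approximation of $(\RB, \ok)$ of width at most $f(|\RB|)$ infers $\ok$ from any fact base.
\end{itemize}
\end{theorem}
\begin{proof}
For a Turing machine $M$, take $\psi$ as in the proof of part 1 of Theorem~\ref{thm:explode}.
Let $\RB = \Ok(\Gamma_\psi^{(2p)})$, which has cascade depth at most $2p+2$,
and let $\ell$ be the greatest arity in the signature of $\Gamma_\psi$.
Since the halting problem is undecidable, we can choose $M$ so that it halts after $n > \ell^{\overline{2p}} f(|\RB|)$ steps.

The spectrum of $\psi$ is then $\{n\}$.
So, up to renaming, $\Gamma_\psi$ accepts at least one fact base and only finitely many.
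The same is true of $\Gamma_\psi^{(2p)}$.
This gives the first property and, by Lemma~\ref{lemma:table}, the second.

An under-approximation can infer $\ok$ only from a copy of $A^{(2p)}$, where $\Gamma_\psi$ accepts $A$.
Such an $A$ has $n$ constants.
Let $B = A \cup \{ u(b) \}$, where $b$ is new.
Then $B$ has $n+1$ constants, so it is rejected, and the identity maps show that $A \sqsubseteq^n_1 B$.
Part 1 of Corollary~\ref{cor:blind}, with $d = 1$ and $m = 2p$, gives the third property.
\qed
\end{proof}

Finally, we record what these arguments give for stratified Datalog, with recursion.
We count strata so that the first has no negation,
and each later one may negate input predicates and predicates of earlier strata.
The programs with $s$ strata below may also use constants, and a built-in inequality in every stratum.
The width of a program is defined as for pipelines.

\begin{corollary} \label{cor:datalog}
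\begin{enumerate}
\item
For $s \geq 2$, some non-recursive Boolean query with $s+1$ strata is true on infinitely many fact bases, up to renaming,
while every query with $s$ strata that implies it is true on only finitely many.
\item
For $s \geq 3$, it is $\Sigma^0_2$-complete to decide whether a non-recursive Boolean query with $s+1$ strata
has an equivalent with $s$ strata, and the size of the smallest equivalent has no computable bound.
\end{enumerate}
\end{corollary}
\begin{proof}
In the terms of the proof of Lemma~\ref{lemma:preserve}, stratum $i$ is $i$-preserved.
To see this, transport the clause instance that derives an atom.
Its positive atoms are preserved by induction, its inequalities by injectivity,
and its negated atoms because the earlier strata and the facts are $(i-1)$-preserved.
So Lemma~\ref{lemma:preserve} and Corollary~\ref{cor:blind} hold for programs with $s$ strata, with $s$ in place of $2p+1$.
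A non-recursive program of depth $d$ needs at most $d+1$ strata.
Now repeat the proof of part 1 of Theorem~\ref{thm:immune} with $s-2$ lifts,
and the proof of Theorem~\ref{thm:explode} with $s-3$ lifts.
\qed
\end{proof}

\section{Conclusion}

For function-free hierarchical rule bases, each run of $\DL(\pl)$ can absorb two conflicts of a cascade and, in the worst case, no more.
Up to that depth, exact restructuring is always possible and its size is at most quadratic.
One conflict later, an approximation may be able to settle only finitely many cases,
and an exact restructuring may be larger than any computable bound.
General methods of the kind sought in \cite{approx} must therefore use more runs as the cascades deepen,
restrict the rules or the data, or go outside the setting considered here.
Several questions remain:
\begin{itemize}
\item
Does Theorem~\ref{thm:once} already hold at cascade depth $2p+1$?
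By Theorem~\ref{thm:upper}, it does not hold at depth $2p$.
\item
Our lower bounds depend on symmetries between constants, and do not apply when an order on the constants is built in.
What limits hold in that case, when the arity of new predicates or the number of iterations is restricted?
\item
Lifted fact bases are dense.
For which classes of sparse data does Theorem~\ref{thm:immune} have a counterpart?
\end{itemize}

\end{document}
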